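\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Response-Time-Optimal Buffers in Heterogeneous Server Clusters:\\ Monotonicity Fails With Four Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under insensitive load balancing, a cluster adapts to unequal server speeds through the way its $L$ buffer slots are shared. Van der Boor and Comte proved that, with two servers, the allocation that minimizes the loss probability shifts monotonically toward the slower server as the arrival rate grows. They observed similar behavior for the mean response time in clusters of two and four servers, and left its proof open. We show that the extension to the mean response time is false in general. A low-traffic construction makes the optimal allocation solve an arbitrary subset-sum problem whose target is set by the arrival rate. It gives four-server counterexamples, clusters of $O(\log L)$ servers whose fastest server gains a slot $\Omega(L)$ times, and NP-hardness when $L$ is written in binary. A second construction shows that, with four or more servers, monotonicity fails for some $L$ on an open and dense set of speed vectors. The number four is sharp when $L$ is large, the speeds are distinct, and the load stays in a compact subcritical range where optimal static routing uses every server.
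\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Load balancing, buffer allocation, mean response time, product-form queueing model, insensitivity}

\section{Introduction}

When the servers of a cluster have unequal speeds, the share of the work that each should receive depends on the load. Slow servers are best left unused when jobs are rare, and they become indispensable as the cluster fills up. One therefore expects a well-tuned dispatcher to shift steadily from fast to slow servers as demand grows. Such a property is useful in design, because a configuration computed for one load then bounds the configurations worth considering at another.

We examine this property for the algorithm of~\cite{BJP04,C19}, which places each incoming job in a free buffer slot chosen uniformly at random. Its stationary distribution has a product form, and its only tuning parameters are the buffer lengths. Given a total of $L$ slots, we ask how the allocation that minimizes the mean response time varies with the arrival rate.

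\paragraph*{Related work on insensitive load balancing}

The closest work, and the origin of the question, is that of van der Boor and Comte~\cite{BC21}. For the loss probability, they proved that the optimal buffer length of the faster of two servers is nonincreasing in the arrival rate. They also outlined an extension to the fastest and slowest servers of larger clusters. For the mean response time, their evidence is numerical~\cite[Section~8]{BC21}. In a four-server experiment, the buffer of the fastest server shrinks with the load and that of the slowest grows. The total buffer length of the $m$ fastest servers also appears monotone for every $m$. Their conclusion proposes extending the theorems to the other performance metrics. We know of no later proof or counterexample for the mean response time.

Jonckheere and Prabhu~\cite{JP18} analyzed the algorithm with many, mostly identical, servers. Jonckheere~\cite{J06} showed that, without blocking, the best insensitive routing is static. The best static routing follows a classical square-root rule~\cite{BC74,BS83}, which does shift monotonically toward slow servers. Our second construction takes place within a bounded number of slots of this rule.

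\paragraph*{Additional related work on queueing networks}

Shanthikumar and Yao~\cite{SY88} obtained ordering properties of optimal server allocations in single-class closed networks, and Stecke~\cite{S86} showed that throughput need not be concave in the workload allocation. Our tools are of two established kinds. Light-traffic expansions were developed in~\cite{RS89} and applied to heterogeneous power-of-two load balancing in~\cite{IM17}. Large-population expansions of product-form networks appear in~\cite{MM82}, and convergence of non-bottleneck queues to independent geometric queues is proved in~\cite{ADW13}. We derive the expansions we need directly, since the effect of interest appears only at third or fourth order.

\paragraph*{Contributions}

All results concern exact minimizers of the mean response time in a cluster of $N$ servers.
\begin{itemize}
\item In low traffic and with nearly equal speeds, any subset-sum problem can be embedded in the allocation problem (Theorem~\ref{theo:low}). Four servers and nine slots suffice for the fastest server to gain a slot as the load grows. With $O(\log L)$ servers, this can happen $(\frac16-o(1))L$ times. For each $N\ge5$, no linear function of the buffer lengths is monotone in all clusters, except the multiples of their sum. Finding an optimal allocation is NP-hard when $N$ is part of the input and $L$ is written in binary.
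\item The failure requires neither low traffic nor similar speeds. Take any $N\ge4$ distinct speeds and any subcritical load at which the square-root rule uses all servers. For large $L$, an arbitrarily small change of the speeds breaks monotonicity at this load (Theorem~\ref{theo:large} and Corollary~\ref{cor:dense}).
\item On compact sets of such speeds and loads, and for large $L$, the second construction is best possible in two respects. Monotonicity holds if $N\le3$, and for any fixed $N$ the fastest and slowest servers violate it by at most one slot (Theorem~\ref{theo:mono}).
\end{itemize}
Both constructions use the same mechanism. To leading order, the mean response time is a sum of one convex term per server. We tune the speeds so that several allocations tie in this sum. The choice among them then falls to a small interaction between servers, which can favor moving two slots at once in opposite directions.

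\paragraph*{Organization of the paper}

Sections~\ref{sec:model} and~\ref{sec:perf} present the model and the question. Sections~\ref{sec:low} and~\ref{sec:large} give the two constructions, and Section~\ref{sec:mono} proves the positive result. Section~\ref{sec:ccl} concludes. The expansions are derived in the appendix.

\section{Heterogeneous server cluster}\label{sec:model}

We use the model of~\cite{BC21}. Write $\N=\{0,1,\ldots\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$. For a vector $v$ and a set $S$ of indices, let $v(S)=\sum_{i\in S}v_i$. If $v$ is nonnegative, $|v|$ is the sum of its entries. The $i$-th unit vector is $e_i$, and $e_S=\sum_{i\in S}e_i$.

\subsection{Load balancing and scheduling}

There are $N\ge2$ servers with positive speeds $\mu_1,\ldots,\mu_N$. An \emph{allocation} is a vector $\ell\in\N^N$ with $|\ell|=L$. Server~$i$ can hold $\ell_i$ jobs, including those in service. Jobs arrive as a Poisson process of rate $\lambda$ and have independent exponential sizes with unit mean. Let $n_i$ be the number of jobs at server~$i$. If $n\ne\ell$, an arrival joins server~$i$ with probability $(\ell_i-n_i)/(L-|n|)$. Otherwise it is lost. Scheduling is work-conserving and does not use job sizes. Under processor sharing, insensitivity~\cite{BJP04} makes the exponential assumption unnecessary.

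Multiplying $\lambda$ and all speeds by a common factor does not change which allocations are best. Every example below can therefore be rescaled to satisfy the convention $|\mu|=1$ of~\cite{BC21}.

\subsection{Queueing model}

The state $n$ is a reversible Markov process. Detailed balance gives the known product form, which we write in terms of jobs rather than free slots:
\begin{equation}\label{eq:pi}
\pi(n)=\frac1{Z(\lambda)}\,\frac1{(L)_{|n|}}\prod_{i=1}^N(\ell_i)_{n_i}\Big(\frac\lambda{\mu_i}\Big)^{n_i},\qquad n\le\ell .
\end{equation}

\section{Performance analysis}\label{sec:perf}

\subsection{Normalization constant and mean response time}

The normalization constant is the polynomial
\[
Z(\lambda)=\sum_{j=0}^LZ_j\lambda^j,\qquad Z_j=\frac1{(L)_j}\sum_{|n|=j}\prod_{i=1}^N(\ell_i)_{n_i}\,\mu_i^{-n_i}.
\]
The mean number of jobs is $\lambda Z'(\lambda)/Z(\lambda)$, and the loss probability is $Z_L\lambda^L/Z(\lambda)$. By Little's law, the mean response time of accepted jobs is
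\begin{equation}\label{eq:Delta}
\Delta(\ell)=\frac{Z'(\lambda)}{Z(\lambda)-Z_L\lambda^L}.
\end{equation}

\subsection{Problem statement}

An allocation is \emph{optimal} if it minimizes $\Delta$ for the given $\mu$, $\lambda$, and $L$. The experiments of~\cite{BC21} suggest a positive answer to the following question.
\begin{quote}
Let $\mu_1\ge\dots\ge\mu_N$, and let $\ell$ and $\ell'$ be the optimal allocations at arrival rates $\lambda<\lambda'$. Is it true that $\ell'_1+\dots+\ell'_m\le\ell_1+\dots+\ell_m$ for each $m$?
\end{quote}
The case $m=1$ says that the fastest server never gains a slot, and the case $m=N-1$ says that the slowest never loses one. None of our counterexamples depends on how ties are broken.

\section{Low-traffic regime}\label{sec:low}

Our first construction fixes all slots but $r$. The remaining slots go to distinct servers, chosen so that their base buffer lengths add up as closely as possible to a target set by the arrival rate.

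\begin{theorem}\label{theo:low}
Let $k\in\N^N$ and $r\in\{1,\ldots,N-1\}$, with $L=|k|+r\ge4$. There are speeds $\mu$, with $\mu_i>\mu_j$ if and only if $k_i>k_j$, and arrival rates $\lambda_0>\lambda_1>\dots>\lambda_L>0$ such that the following holds at each rate $\lambda_t$.
\begin{enumerate}[(a)]
\item Each allocation $k+e_S$, where $S$ is a set of $r$ servers, is strictly better than every allocation not of this form.
\item For two such sets, $|k(S)-t|<|k(S')-t|$ implies $\Delta(k+e_S)<\Delta(k+e_{S'})$.
\end{enumerate}
The numbers $\mu_i$ and $\lambda_t$ are rational and can be computed in polynomial time from $k$, $r$, and $t$ written in binary.
\end{theorem}

\begin{proof}
Write $1/\mu_i=1+\sigma_i$. Define polynomials $s_m(a,\sigma)$ by the formal identity
\[
\log\sum_{j\ge0}(a)_j(1+\sigma)^jx^j(1-x)^{a-j}=\sum_{m\ge1}s_m(a,\sigma)x^m .
\]
They have rational coefficients, with $s_1(a,\sigma)=a\sigma$ and $s_2(a,0)=(a)_2/2$. Let
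\[
U_m=\frac m{(L)_m}\sum_{i=1}^Ns_m(\ell_i,\sigma_i),\qquad
Q(u,v)=\frac{u^2}{L-1}+\frac{3uv}{L-2}+\frac{(2L-3)v^2}{(L-2)(L-3)}.
\]
We use the following expansion, proved in Appendix~\ref{app:low}.

\begin{proposition}\label{prop:low}
Let $L\ge4$. For each allocation, $\Delta$ is analytic in $(\sigma,\lambda)$ and has modulus at most $6$ on the complex polydisc $\max_i|\sigma_i|\le1$, $|\lambda|\le\frac18$. Up to terms of total degree at least four in $(\sigma,\lambda)$,
\begin{equation}\label{eq:low}
\Delta=1+U_1+\lambda U_2+\lambda^2U_3+\lambda^3U_4+\lambda\,Q(U_1,\lambda U_2).
\end{equation}
\end{proposition}

Only the last term couples the servers. The construction rests on the sign of
\[
\gamma=\frac{4\,Q(-1,1)}{(L)_2^2}=\frac{8L}{(L)_2^2\,(L-1)(L-2)(L-3)}>8L^{-6}.
\]
Set
\[
\sigma_i=\alpha_i\varepsilon+\alpha_i'\varepsilon^2+\alpha_i''\varepsilon^3,\qquad
\alpha_i=-\frac{2k_i}{L-1},\qquad
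\lambda_t=\varepsilon-\gamma(L)_2\,t\,\varepsilon^3,
\]
where $\alpha_i'$, $\alpha_i''$, and $\varepsilon$ will be chosen independently of $t$. Let $\varphi_i(a)$ and $\psi_i(a)$ be the coefficients of $\varepsilon^2$ and $\varepsilon^3$ in
\[
\sum_{m=2}^4\frac{m\,\varepsilon^{m-1}}{(L)_m}\,s_m(a,\alpha_i\varepsilon+\alpha_i'\varepsilon^2).
\]
Note that $\varphi_i$ does not depend on $\alpha'_i$. Put $u=\sum_i\alpha_i\ell_i/L$ and $v=\sum_i(\ell_i)_2/(L)_2$. By~\eqref{eq:low}, we have $\Delta=1+\sum_{m\ge1}\Delta_m\varepsilon^m$ with
\begin{align*}
\Delta_1&=u+v,\\
\Delta_2&=\sum_i\Big(\frac{\alpha_i'\ell_i}L+\varphi_i(\ell_i)\Big),\\
\Delta_3&=\sum_i\Big(\frac{\alpha_i''\ell_i}L+\psi_i(\ell_i)\Big)+Q(u,v)-\gamma(L)_2\,t\,v .
\end{align*}

\paragraph*{Step 1 (first order)}
We have
\[
(L)_2\,\Delta_1=\sum_i(\ell_i-k_i)(\ell_i-k_i-1)-\sum_ik_i(k_i+1).
\]
Hence the minimizers of $\Delta_1$ are exactly the allocations $k+e_S$. Every other allocation exceeds the minimum by at least $2/(L)_2$.

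\paragraph*{Step 2 (second order)}
Choose $\alpha_i'=-L\big(\varphi_i(k_i+1)-\varphi_i(k_i)\big)$. Then $\Delta_2(k+e_S)$ does not depend on $S$.

\paragraph*{Step 3 (third order)}
Let $u_0=\sum_i\alpha_ik_i/L$ and $v_0=\sum_i(k_i)_2/(L)_2$. At $\ell=k+e_S$,
\[
(u,v)=(u_0,v_0)+\frac{2k(S)}{(L)_2}\,(-1,1).
\]
Thus $Q(u,v)=Q(u_0,v_0)+\gamma'k(S)+\gamma k(S)^2$, where $\gamma'$ depends on neither $S$ nor $t$. Choose $\alpha_i''=-L\big(\psi_i(k_i+1)-\psi_i(k_i)+\gamma'k_i\big)$. Then
\begin{equation}\label{eq:square}
\Delta_3(k+e_S)=\gamma\,\big(k(S)-t\big)^2+\text{a term independent of }S.
\end{equation}

\paragraph*{Step 4 (choice of $\varepsilon$)}
The numbers $\alpha_i$, $\alpha_i'$, $\alpha_i''$, and $\gamma(L)_2t$ are fixed rational polynomials in $k_i$, $t$, $L$, $|k|$, $\sum_jk_j^2$, and the inverses of $L,\ldots,L-3$. Their moduli are therefore at most $L^C$ for an absolute integer $C\ge1$. Let $R=L^{-C-2}$. For complex $|\varepsilon|\le R$, the point $(\sigma,\lambda_t)$ lies in the polydisc of Proposition~\ref{prop:low}. Cauchy's estimate gives
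\[
\Big|\sum_{j\ge m}\Delta_j\varepsilon^j\Big|\le12\,(\varepsilon/R)^m,\qquad 0<\varepsilon\le R/2 .
\]
Take $\varepsilon=R^4L^{-7}$. Then $24(\varepsilon/R)^2<2\varepsilon/(L)_2$, so Step~1 proves~(a). Also $24(\varepsilon/R)^4<\gamma\varepsilon^3$, so~\eqref{eq:square} proves~(b), because distinct squares of integers differ by at least one.

If $k_i>k_j$, then $\sigma_j-\sigma_i\ge2\varepsilon/(L-1)-4L^C\varepsilon^2>0$. If $k_i=k_j$, then $\sigma_i=\sigma_j$. All speeds and rates are positive, and the formulas above compute them in polynomial time.
\end{proof}

Suitable choices of $k$ now answer the question of Section~\ref{sec:perf}.

\begin{corollary}\label{cor:fail}
Number the servers from fastest to slowest.
\begin{enumerate}[(a)]
\item There is a four-server cluster whose unique optimal allocation is $(3,3,3,0)$ at one arrival rate and $(4,2,2,1)$ at a higher rate. There is another in which it is $(4,1,1,1)$ at one rate and $(3,2,2,0)$ at a higher rate.
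\item Let $N\ge5$, and let $w\in\R^N$ be nonconstant. There is a cluster with distinct speeds whose unique optimal allocations $\ell$ and $\ell'$ at two rates $\lambda<\lambda'$ satisfy $\sum_iw_i\ell_i'>\sum_iw_i\ell_i$.
\item Let $1\le m\le b$. There is a cluster with $N=2b$ and $L=(2m+1)2^b+b-1$, together with constants $k_1,\ldots,k_m$ and rates $\lambda^{(0)}>\dots>\lambda^{(2^b-1)}$, with the following property. In every optimal allocation at rate $\lambda^{(s)}$, the numbers $\ell_1-k_1,\ldots,\ell_m-k_m$ are the last $m$ binary digits of $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $r=2$. Use $k=(3,2,2,0)$ with $t=4,3$, and $k=(3,1,1,0)$ with $t=3,2$. Each target is attained by exactly one pair of servers.

(b) Some indices $i_1<i_2<i_3<i_4$ satisfy $w_{i_1}+w_{i_4}\ne w_{i_2}+w_{i_3}$. Otherwise, any five entries of $w$, relabeled in order, would satisfy
\[
w_1+w_5=w_2+w_3=w_2+w_4=w_3+w_4=w_1+w_4=w_2+w_5,
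\]
and would thus be equal. Name the pairs $\{i_1,i_4\}$ and $\{i_2,i_3\}$ as $S$ and $S'$ so that $w(S')>w(S)$. Because the pairs are nested, the open cone defined by $k_1>\dots>k_N>0$ and $k(S')<k(S)$ is nonempty. It contains an integer vector whose pair sums are all distinct. Apply Theorem~\ref{theo:low} with $r=2$ and the targets $k(S)$ and $k(S')$.

(c) Take $r=b$ and
\[
k=\big(\underbrace{2^b+2^{m-1},\ldots,2^b+2^0}_{m},\ \underbrace{2^b,\ldots,2^b}_{m},\ \underbrace{2^{b-1},\ldots,2^m}_{b-m},\ \underbrace{0,\ldots,0}_{b-m}\big).
\]
Let $\lambda^{(s)}=\lambda_t$ with $t=m2^b+s$. To attain this target, select servers in the first and third blocks according to the digits of $s$. Then add servers from the second and fourth blocks until the first two blocks contribute $m$ servers and the last two contribute $b-m$. Hence every optimal set $S$ has $k(S)=t$. Reducing modulo $2^m$ determines its intersection with the first block.
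\end{proof}

In the second example of~(a), a higher load makes it optimal to stop using a server. Part~(b) covers every partial sum with $1\le m<N$. In~(c), all of the $m$ fastest servers gain a slot whenever the counter wraps around. With $m=1$, this happens $2^{b-1}-1=(\frac16-o(1))L$ times.

\begin{corollary}\label{cor:hard}
\begin{enumerate}[(a)]
\item Given any number of rational speeds, a rational arrival rate, and $L$ in binary, finding an optimal allocation is NP-hard.
\item For each $r\ge2$, there are a cluster of $2r$ servers, an arrival rate, and a suboptimal allocation that cannot be improved without moving $r$ slots at once.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Consider an instance of the NP-complete subset-sum problem~\cite{K72}, with positive integers $a_1,\ldots,a_r$, $r\ge2$, and a target $t\le\sum_ia_i$. Let $k$ consist of these integers followed by $r$ zeros. An optimal allocation at rate $\lambda_t$ has the form $k+e_S$, and $k(S)=t$ if and only if the instance is solvable.

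(b) Split the servers into two sets $S$ and $S'$ of size $r$. Different splits define different hyperplanes. Hence there is a positive integer vector $k'$ such that $k'(S)=k'(S')$ and no other set of size $r$ has this sum. Let $k=3k'+e_i$ for some $i\in S$, and let $t=k(S')$. The distance to the target is $0$ for $S'$, $1$ for $S$, and at least $2$ for all other sets of size $r$. The only allocation better than $k+e_S$ is therefore $k+e_{S'}$.
\end{proof}

\begin{remark}
Empty buffers and equal speeds are not essential to the construction. Adding $1$ to each $k_i$ and $r$ to $t$ removes the former. The strict inequalities of Theorem~\ref{theo:low} survive a small perturbation of the speeds, which removes the latter.
\end{remark}

\section{Large-buffer regime}\label{sec:large}

We now fix $N$, let $L\to\infty$, and write $h=1/L$. For $\mu_1>\dots>\mu_N>0$ and $0<\lambda<|\mu|$, define
\begin{equation}\label{eq:sqrt}
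\chi=\frac{|\mu|-\lambda}{\sum_i\sqrt{\mu_i}},\qquad
p_i^*=\frac{\mu_i-\chi\sqrt{\mu_i}}\lambda,\qquad
q_i=\frac{2\sqrt{\mu_i}}\chi-1,\qquad
\nu=\frac\lambda{\chi^2}.
\end{equation}
Let $\mathcal P$ be the open set of such pairs $(\mu,\lambda)$ for which
\[
|\mu|-\sqrt{\mu_N}\sum_i\sqrt{\mu_i}<\lambda<|\mu| .
\]
On $\mathcal P$, the vector $p^*$ is a positive probability vector, namely the square-root rule of~\cite{BC74,BS83}. Moreover, $q_1>\dots>q_N>1$. The next theorem places a counterexample near almost every point of $\mathcal P$.

\begin{theorem}\label{theo:large}
Let $N\ge4$, $(\bar\mu,\bar\lambda)\in\mathcal P$, and $i_1<i_2<i_3<i_4$. Assume that
\[
D=\sqrt{\bar\mu_{i_1}}-\sqrt{\bar\mu_{i_2}}-\sqrt{\bar\mu_{i_3}}+\sqrt{\bar\mu_{i_4}}\ne0 .
\]
For every sufficiently large $L$, there are speeds $\mu=\bar\mu+O(1/L)$, an allocation $\ell$, and $\varepsilon>0$ with the following property. The unique optimal allocation is $\ell$ for $\lambda\in(\bar\lambda-\varepsilon,\bar\lambda)$, and it is
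\[
\ell-\operatorname{sgn}(D)\,(e_{i_1}-e_{i_2}-e_{i_3}+e_{i_4})
\]
for $\lambda\in(\bar\lambda,\bar\lambda+\varepsilon)$.
\end{theorem}

\begin{proof}
We work with $J=\lambda\Delta$, which has the same minimizers as $\Delta$. We need two propositions, proved in Appendix~\ref{app:large}. Their estimates are uniform on compact subsets of $\mathcal P$. The first reduces the problem, up to near-ties, to rounding a vector.

\begin{proposition}\label{prop:round}
For each $N\ge2$, there are smooth functions $H_i>0$ and $\zeta_i$ on $\mathcal P$, with $\sum_i\zeta_i=0$, such that the following holds for $z=Lp^*+\zeta$. Every optimal allocation is $z+O(1)$. For all allocations $\ell,\ell'=z+O(1)$,
\begin{align}
J(\ell)&=J_0+\frac{h^2}2\sum_iH_i(\ell_i-z_i)^2+O(h^3),\label{eq:round}\\
\partial_\lambda\big(J(\ell')-J(\ell)\big)&=\frac{h\nu}\lambda\sum_iq_i(\ell_i'-\ell_i)+O(h^2),\label{eq:slope}
\end{align}
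where $J_0$ does not depend on $\ell$.
\end{proposition}

The second resolves near-ties. Let $C_i(a)\in\R^9$ list the first nine cumulants of the distribution on $\{0,\ldots,a\}$ with weights $(a)_j(h\lambda/\mu_i)^j$.

\begin{proposition}\label{prop:cum}
If $a=z_i+O(1)$, then $C_i(a)=O(1)$ and $C_i(a+1)-C_i(a)=O(h)$. The second and third entries of this difference are
\[
h\nu q_i+O(h^2)\qquad\text{and}\qquad \tfrac12h\nu(3q_i^2-1)+O(h^2).
\]
If $\ell=z+O(1)$ and $c=\sum_iC_i(\ell_i)$, then $J(\ell)=\Phi(c)+O(h^5)$. Here $\Phi(c)=c_1+\sum_{m=1}^4h^mP_m(c)$ for fixed polynomials $P_m$, with
\begin{align*}
P_1&=(c_1-\tfrac12)c_2+\tfrac12c_3,\\
P_2&=c_2c_3+c_1c_2^2+\tfrac18c_5+(\tfrac12c_1-\tfrac1{12})c_4+(\tfrac12c_1^2-\tfrac18)c_3+(\tfrac12c_1^2-\tfrac12c_1+\tfrac1{12})c_2 .
\end{align*}
\end{proposition}

Let $T=\{i_1,i_2,i_3,i_4\}$. For a pair $S\subset T$, write $S'=T\setminus S$ and $\langle v\rangle_S=v(S)-v(S')$. A bar denotes evaluation at $(\bar\mu,\bar\lambda)$. Choose $k\in\N^N$ with $|k|=L-2$ and $k=L\bar p^*+O(1)$. Until Step~3, the arrival rate is $\bar\lambda$.

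\paragraph*{Step 1 (tying each pair with its complement)}
Let $V$ be the three-dimensional space of vectors that are supported on $T$ and sum to zero. For $\eta$ in the closed unit ball of $V$, put
\[
p(\eta)=h\big(k+\tfrac12e_T-\bar\zeta+\eta\big)=\bar p^*+O(h).
\]
This is a probability vector. Let $\mu_i(\eta)$ be the positive solution of $\mu_i-\bar\chi\sqrt{\mu_i}=\bar\lambda p_i(\eta)$, so that $\mu(\eta)=\bar\mu+O(h)$. Summing over $i$ shows that these speeds have $\chi=\bar\chi$, and hence $p^*=p(\eta)$. Consequently,
\[
z=k+\tfrac12e_T+\eta+O(h).
\]
By~\eqref{eq:round},
\[
h^{-2}\big(J(k+e_{S'})-J(k+e_S)\big)=\sum_{i\in S}\bar H_i\eta_i-\sum_{i\in S'}\bar H_i\eta_i+O(h).
\]
Collect these quantities, for the three pairs $S$ containing $i_1$, into a vector $\Lambda\eta+\mathcal R(\eta)$. Here $\Lambda:V\to\R^3$ is linear and independent of $L$, and $\mathcal R$ is continuous and uniformly $O(h)$.

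If $\Lambda\eta=0$, the four numbers $\bar H_i\eta_i$, $i\in T$, are equal. Since $\eta$ sums to zero, this forces $\eta=0$. Thus $\Lambda$ is invertible. For large $L$, Brouwer's theorem gives a fixed point $\eta=O(h)$ of $-\Lambda^{-1}\mathcal R$. With the corresponding speeds,
\begin{equation}\label{eq:tie}
J(k+e_S)=J(k+e_{S'})\qquad\text{for every pair }S\subset T .
\end{equation}
We now have $z=k+\frac12e_T+O(h)$. The six allocations $k+e_S$ are exactly the minimizers of $\sum_i\bar H_i(\ell-k-\frac12e_T)_i^2$, with a gap that is bounded away from zero. By Proposition~\ref{prop:round}, no other allocation can be optimal.

\paragraph*{Step 2 (comparing the three ties)}
Let $d_i=C_i(k_i+1)-C_i(k_i)$. The cumulant vectors of $k+e_S$ and $k+e_{S'}$ are exactly $c+\delta$ and $c-\delta$, where
\[
c=\sum_iC_i(k_i)+\frac12\sum_{i\in T}d_i,\qquad
\delta=\frac12\Big(\sum_{i\in S}d_i-\sum_{i\in S'}d_i\Big)=O(h).
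\]
The vector $c$ does not depend on $S$. By~\eqref{eq:tie} and Proposition~\ref{prop:cum}, $\Phi(c+\delta)-\Phi(c-\delta)=O(h^5)$. Expanding this difference gives
\[
(1+hc_2)\,\delta_1+h\big((c_1-\tfrac12)\delta_2+\tfrac12\delta_3\big)=O(h^3).
\]
Hence $\delta_1=O(h^2)$ and, more precisely, $\delta_1=-h\big((c_1-\frac12)\delta_2+\frac12\delta_3\big)+O(h^3)$. Averaging the two sides of~\eqref{eq:tie} now yields
\begin{align*}
J(k+e_S)&=\Phi(c)+h\,\delta_1\delta_2+h^2(\delta_2\delta_3+c_1\delta_2^2)+O(h^5)\\
&=\Phi(c)+\tfrac12h^2\,\delta_2(\delta_2+\delta_3)+O(h^5)\\
&=\Phi(c)+\tfrac18h^4\nu^2\,\langle q\rangle_S\,\langle\omega\rangle_S+O(h^5),
\end{align*}
where $\omega_i=q_i+\frac32q_i^2$. In the first line, the other quadratic terms coming from $P_2$ contain $\delta_1$ and are absorbed in the error.

Every strictly decreasing vector $v$ satisfies
\[
\langle v\rangle_{\{i_1,i_2\}}>\langle v\rangle_{\{i_1,i_3\}}>\big|\langle v\rangle_{\{i_1,i_4\}}\big| .
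\]
This applies to both $q$ and $\omega$. For large $L$, the optimal allocations at rate $\bar\lambda$ are therefore exactly $k+e_{i_1}+e_{i_4}$ and $k+e_{i_2}+e_{i_3}$.

\paragraph*{Step 3 (varying the arrival rate)}
By continuity, no other allocation is optimal for $\lambda$ near $\bar\lambda$. By~\eqref{eq:slope}, at $\bar\lambda$,
\[
\partial_\lambda\big(J(k+e_{i_1}+e_{i_4})-J(k+e_{i_2}+e_{i_3})\big)=\frac{2h\bar\nu}{\bar\lambda\bar\chi}\,D+O(h^2).
\]
The two allocations thus exchange ranks at $\bar\lambda$, in the stated direction.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $N\ge4$. Call a speed vector $\mu_1>\dots>\mu_N>0$ \emph{nonmonotone} if, for some $L$ and some $\lambda<\lambda'$, the optimal allocations $\ell$ and $\ell'$ are unique and satisfy $\ell_1'>\ell_1$ or $\ell_N'<\ell_N$. The nonmonotone vectors form an open and dense subset of the ordered speed vectors.
\end{corollary}

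\begin{proof}
A unique minimizer persists under small changes of the speeds, so the set is open. For density, apply Theorem~\ref{theo:large} to the indices $1,2,3,N$. The condition $D\ne0$ holds on a dense set. The fastest server gains a slot if $D<0$, and the slowest loses one if $D>0$.
\end{proof}

\begin{remark}
The four-server experiment of~\cite{BC21} uses the speeds $(0.45,0.3,0.2,0.05)$ and $L=40$. For these speeds, $D\approx-0.10$, and $\mathcal P$ contains every rate in $[0.58,1)$. At each of these rates, an arbitrarily small perturbation of the speeds and a sufficiently large $L$ make the fastest server gain a slot.
\end{remark}

\section{Monotonicity with large buffers}\label{sec:mono}

In the same regime, no counterexample has fewer servers, and none has a larger violation at the fastest or slowest server.

\begin{theorem}\label{theo:mono}
Fix $N\ge2$ and a compact set $\mathcal K\subset\mathcal P$. The following holds for all sufficiently large $L$. Let $\ell$ and $\ell'$ be optimal at $(\mu,\lambda)\in\mathcal K$ and $(\mu,\lambda')\in\mathcal K$, with $\lambda<\lambda'$. Then, for $1\le m<N$,
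\[
\sum_{i=1}^m(\ell_i'-\ell_i)\le
\begin{cases}0&\text{if }N\le3,\\ \min(m,N-m)&\text{if }N\ge4.\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose that $\ell_i'>\ell_i$ and $\ell_j'<\ell_j$ for some $i<j$, and let $d=e_i-e_j$. By~\eqref{eq:sqrt},
\[
\frac{p_i^*}{\sqrt{\mu_i}}-\frac{p_j^*}{\sqrt{\mu_j}}=\frac{\sqrt{\mu_i}-\sqrt{\mu_j}}\lambda .
\]
Optimal allocations are $Lp^*+O(1)$, so the left side decreases by at most $O(h)$ between $\lambda$ and $\lambda'$. Hence $\lambda'-\lambda=O(h)$. Both $\ell$ and $\ell'$ are therefore $z+O(1)$ throughout $[\lambda,\lambda']$.

Indicate the arrival rate by a subscript. Since $q_i>q_j$, equation~\eqref{eq:slope} and optimality give
\[
J_\lambda(\ell')-J_\lambda(\ell'-d)<J_{\lambda'}(\ell')-J_{\lambda'}(\ell'-d)\le0\le J_\lambda(\ell+d)-J_\lambda(\ell).
\]
In particular, $\ell'\ne\ell+d$. Applying~\eqref{eq:round} to the two outer differences gives
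\[
H_i(\ell_i'-\ell_i-1)+H_j(\ell_j-\ell_j'-1)\le O(h).
\]
Both parentheses are nonnegative integers, so both vanish for large $L$. Thus server~$i$ gains exactly one slot and server~$j$ loses exactly one.

Now suppose that the sum in the statement is positive. Then some server $i\le m$ gains slots and some server $j>m$ loses slots. By the above, every gain among the first $m$ servers and every loss among the last $N-m$ equals one. This proves the bound $\min(m,N-m)$. If $N\le3$, the equality $|\ell'|=|\ell|$ forces $\ell'=\ell+d$, which was excluded.
\end{proof}

\begin{remark}
Our counterexamples limit exact structural statements and exact algorithms. They do not show that simple designs perform poorly. By~\eqref{eq:round}, on compact subsets of $\mathcal P$, any allocation $Lp^*+O(1)$ has a mean response time within $O(L^{-2})$ of the optimum.
\end{remark}

\section{Conclusion}\label{sec:ccl}

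The monotonicity that van der Boor and Comte observed for the mean response time does not hold in general once a cluster has four servers. It fails, for suitable $L$, on an open and dense set of speeds. With an unrestricted number of servers, the optimal allocation can encode any subset-sum problem. These results do not affect the statements of~\cite{BC21} about the loss probability.

Two questions remain open. For two or three servers, we proved monotonicity only for large $L$ and on compact subsets of $\mathcal P$, and we do not know whether it holds for all parameters. Our hardness proof uses exponentially many slots, so it does not exclude an exact algorithm whose running time is polynomial in $N$ and $L$.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

Vandermonde's identity gives
\[
\sum_{|n|=j}\prod_i(\ell_i)_{n_i}\le j!\sum_{|n|=j}\prod_i\binom{\ell_i}{n_i}=(L)_j .
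\]
Hence $|Z_j|\le2^j$ on the polydisc. There, the numerator of~\eqref{eq:Delta} has modulus at most $\frac{32}9$ and the denominator has modulus at least $\frac23$. This proves the first claim.

Let $\Sigma_m=\sum_is_m(\ell_i,\sigma_i)$. Multiplying the series that define the $s_m$ over all servers gives
\[
\exp\Big(\sum_{m\ge1}\Sigma_mx^m\Big)=\sum_{j=0}^L(L)_jZ_j\,x^j(1-x)^{L-j}.
\]
For $m\le L$, the coefficient of $x^m$ on the right is $(L)_m\sum_{j\le m}Z_j(-1)^{m-j}/(m-j)!$. This is $(L)_m$ times the coefficient of $\lambda^m$ in $e^{-\lambda}Z(\lambda)$.

Write $\equiv$ for equality up to terms of total degree at least five in $(\sigma,\lambda)$. Since $\Sigma_1=\sum_i\ell_i\sigma_i$ has degree one,
\[
e^{-\lambda}Z(\lambda)\equiv1+\sum_{m=1}^4\frac{\Sigma_m\lambda^m}{(L)_m}+\frac{\Sigma_1^2\lambda^2}{2(L)_2}+\frac{\Sigma_1\Sigma_2\lambda^3}{(L)_3}+\frac{\Sigma_2^2\lambda^4}{2(L)_4}.
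\]
To this order, taking the logarithm removes the $1$ and subtracts $\frac12\big(\Sigma_1\lambda/L+\Sigma_2\lambda^2/(L)_2\big)^2$. Substituting $\Sigma_m=(L)_mU_m/m$, we get
\[
\log Z(\lambda)\equiv\lambda+\sum_{m=1}^4\frac{U_m\lambda^m}m+\frac{U_1^2\lambda^2}{2(L-1)}+\frac{U_1U_2\lambda^3}{L-2}+\frac{(2L-3)U_2^2\lambda^4}{4(L-2)(L-3)}.
\]
By~\eqref{eq:Delta}, the series $\Delta-\partial_\lambda\log Z$ is divisible by $\lambda^L$, and $L\ge4$. Differentiating proves~\eqref{eq:low}.\qed

\section{Proofs of Propositions~\ref{prop:round} and~\ref{prop:cum}}\label{app:large}

For an allocation $\ell$, let $p=h\ell$ and $\rho_i=\lambda p_i/\mu_i$, and write $\rho^n=\prod_i\rho_i^{n_i}$. If $p$ is positive, then~\eqref{eq:pi} reads $Z(\lambda)\pi(n)=\rho^nF_nW_n$, where
\[
F_n=\prod_i\prod_{j<n_i}\Big(1-\frac{jh}{p_i}\Big),\qquad W_n=\prod_{j<|n|}\frac1{1-jh}.
\]
Let $[\,\cdot\,]_m$ denote the Taylor polynomial of order $m$ in $h$, with $n$ and $p$ held fixed. Both proofs rest on the next lemma.

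\begin{lemma}\label{lem:exp}
Fix a polynomial $f$ and $m\in\N$. Let $G_n$ stand for $F_n$ or $F_nW_n$. Uniformly for $(p,\rho)$ in a compact subset of $(0,\infty)^N\times(0,1)^N$,
\begin{align}
\sum_{n\le\ell}f(n)\rho^nG_n&=\sum_{n\in\N^N}f(n)\rho^n[G_n]_m+O(h^{m+1}),\label{eq:exp1}\\
\sum_{n\le\ell}f(n)\rho^nF_nW_n&=\sum_{n\le\ell}f(n)\rho^nF_n[W_n]_m+O(h^{m+1}).\label{eq:exp2}
\end{align}
The term $n=\ell$ on either left side is $O(h^{m+1})$. The coefficients of the powers of $h$ on the right of~\eqref{eq:exp1} are smooth in $(p,\rho)$.
\end{lemma}

\begin{proof}
For $n\le\ell$, we have $0\le F_n\le1$ and, with multinomial coefficients,
\[
F_nW_n=\frac{\binom{L-|n|}{\ell-n}p^{\ell-n}}{\binom L\ell p^\ell}\le(L+1)^N .
\]
Indeed, the numerator is a probability. The denominator is the largest of the at most $(L+1)^N$ probabilities of a multinomial distribution, because $\ell_i^{y}/y!$ is maximal at $y=\ell_i$.

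The Taylor coefficients of $F_n$, $W_n$, and $F_nW_n$ are polynomials in $n$ and the $1/p_i$, as one sees by taking logarithms. Since $\rho^n$ decays geometrically, the terms with $|n|>L^{1/4}$ contribute less than any power of $h$ to each sum above.

For $1\le|n|\le L^{1/4}$, the three products are analytic in $h$ and bounded by an absolute constant on the disc of radius $\min_ip_i/(2|n|^2)$. Their Taylor remainders are thus $O\big((|n|^2h)^{m+1}\big)$ by Cauchy's estimate. Summing against $|f(n)|\rho^n$ proves both formulas. Smoothness follows because a polynomial in $n$, summed against $\rho^n$, is smooth in $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Apply~\eqref{eq:exp1} with $G_n=F_nW_n$ and $f(n)=1,|n|$. By~\eqref{eq:Delta},
\begin{equation}\label{eq:smooth}
J(\ell)=M(p)+hM_1(p)+h^2M_2(p)+O(h^3),\qquad M(p)=\sum_i\frac{\rho_i}{1-\rho_i},
\end{equation}
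where $M_1$ and $M_2$ are smooth in $(p,\mu,\lambda)$. This expansion may be differentiated in $\lambda$, because $\lambda\partial_\lambda$ only multiplies $f(n)$ by $|n|$ in each sum.

Write $\partial_i=\partial/\partial p_i$. At $p^*$, we have $1-\rho_i=\chi/\sqrt{\mu_i}$ and $q_i=(1+\rho_i)/(1-\rho_i)$. Therefore
\[
\partial_iM(p^*)=\nu,\qquad(\lambda\partial_\lambda\partial_iM)(p^*)=\nu q_i .
\]
As $M$ is strictly convex, $p^*$ is its unique minimizer among the probability vectors with all $\rho_i<1$. Put $H_i=\partial_i^2M(p^*)>0$.

We first locate the optimal allocations. Take any sequence of them with $L\to\infty$, along which $(\mu,\lambda)$ converges in $\mathcal P$ and $\ell/L$ converges to some $p$. Comparison with a rounding of $Lp^*$ gives $\limsup J(\ell)\le M(p^*)$. The mean number of jobs is at most $J(\ell)$, so the stationary distributions are tight. By~\eqref{eq:pi}, any limit distribution satisfies $\pi(n)=\pi(0)\rho^n$. Hence all $\rho_i<1$, and Fatou's lemma gives $M(p)\le M(p^*)$. It follows that $p=p^*$. By compactness, optimal allocations satisfy $\ell/L-p^*\to0$ uniformly.

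Let $y=\ell-Lp^*$, whose entries sum to zero. For $p$ near $p^*$, equation~\eqref{eq:smooth} gives positive constants $a$ and $a'$ such that
\[
J(\ell)-M(p^*)-hM_1(p^*)\ge h^2\big(a\|y\|^2-a'\|y\|-a'\big).
\]
The left side is $O(h^2)$ for a rounding of $Lp^*$, so $y=O(1)$ at an optimum.

For any $y=O(1)$, Taylor's formula yields
\[
J(\ell)=\text{constant}+h^2\sum_i\Big(\frac12H_iy_i^2+y_i\,\partial_iM_1(p^*)\Big)+O(h^3).
\]
Set $\zeta_i=(\theta-\partial_iM_1(p^*))/H_i$, with $\theta$ chosen so that $\sum_i\zeta_i=0$. Completing the squares gives~\eqref{eq:round}. Finally, differentiating~\eqref{eq:smooth} in $\lambda$ and subtracting the values at $\ell'$ and $\ell$ gives~\eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cum}]
Let $(X_1,\ldots,X_N)$ have weights $\rho^nF_n$ on $\{n\le\ell\}$. Its coordinates are independent, and the cumulant vector of $X_i$ is $C_i(\ell_i)$. By~\eqref{eq:exp1}, the $m$-th cumulant of $X_i$ equals $\kappa_m(\rho_i)$, plus $h$ times a smooth function of $(p,\rho)$, plus $O(h^2)$. Here $\kappa_m(x)=-(x\partial_x)^m\log(1-x)$ is the $m$-th cumulant of a geometric distribution. Increasing $\ell_i$ by one thus adds $h(\lambda/\mu_i)\kappa_m'(\rho_i)+O(h^2)$. Moreover,
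\[
\kappa_2'(x)=\frac{1+x}{(1-x)^3},\qquad\kappa_3'(x)=\frac{1+4x+x^2}{(1-x)^4}.
\]
Evaluating at $p=p^*+O(h)$ proves the claims about $C_i$.

The sum $X=\sum_iX_i$ has cumulant vector $c$ and bounded moments. The factor $W_n$ depends only on $|n|$, so we write it as $W(X)$. The mean number of jobs is $\E[XW(X)]/\E[W(X)]$, and it differs from $J$ by less than any power of $h$. Apply~\eqref{eq:exp2} with $m=4$. This gives an expansion whose coefficients are fixed polynomials in the first nine moments of $X$, and hence in $c$.

To find $P_1$ and $P_2$, write $\log W(X)=hA+h^2B+\cdots$, where
\[
A=\tfrac12X(X-1),\qquad B=\tfrac16X^3-\tfrac14X^2+\tfrac1{12}X .
\]
With $Y=X-c_1$, expanding the ratio gives
\[
P_1=\E[YA],\qquad P_2=\E[YB]+\tfrac12\E\big[Y(A-\E A)^2\big].
\]
Let $g=c_1-\frac12$, so that $A-\E A=\frac12(Y^2-c_2)+gY$. Using $\E Y^4=c_4+3c_2^2$ and $\E Y^5=c_5+10c_2c_3$, we obtain
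\begin{align*}
\E[YA]&=\tfrac12c_3+gc_2,\\
\E[YB]&=\tfrac16(c_4+3c_2^2)+\tfrac12gc_3+(\tfrac12c_1^2-\tfrac12c_1+\tfrac1{12})c_2,\\
\E\big[Y(A-\E A)^2\big]&=\tfrac14(c_5+8c_2c_3)+g(c_4+2c_2^2)+g^2c_3 .
\end{align*}
Collecting terms gives the stated polynomials.
\end{proof}

\end{document}
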